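# The Number of Iterations Saved by Variable Projection on Graded Least Squares Problems with Small Residuals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Golub and Pereyra asked how to tell in advance whether eliminating the linear parameters speeds up the least squares fit of a model

$$\sum_{j=1}^n a_j\varphi_j(\alpha;t),\qquad a\in\mathbb R^n,\quad \alpha\in\mathbb R^k .$$

We answer this question for a class of ill-conditioned problems, which we call graded. We work near a solution with small residual, and consider iterations that keep the residual below a fixed multiple of its initial value.

Let $\sigma_1\ge\dots\ge\sigma_{n+k}$ be the singular values of the Jacobian. We count the Marquardt steps needed from the worst start under the best possible damping. Under a curvature condition, this count has exact order $(\sigma_1/\sigma_{n+k})^{1/2}$ for the full functional and $(\sigma_{n+1}/\sigma_{n+k})^{1/2}$ for the variable projection functional.

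For a generic smooth model sampled on a window of length $\varepsilon\to0$, the two orders are $\varepsilon^{-(n+k-1)/2}$ and $\varepsilon^{-(k-1)/2}$. For $n\ge2$ distinct exponentials with generic amplitudes, they are $\varepsilon^{-(n-1)}$ and its square root. For generic models we also prove a weaker lower bound that allows arbitrary search directions. If $2n>5(k-1)$ and $a$ is initialized by linear least squares, it shows that variable projection wins, as $\varepsilon\to0$, from every nearby initial value of $\alpha$ other than the solution.

## 1. Introduction

Given data $(t_i,y_i)$, $i=1,\dots,m$, put $\{\Phi(\alpha)\}_{ij}=\varphi_j(\alpha;t_i)$. The model can be fitted by minimizing the norm of either of two residual vectors:

$$F(a,\alpha)=y-\Phi(\alpha)a,\qquad R(\alpha)=P^\perp_{\Phi(\alpha)}y=y-\Phi(\alpha)\Phi^+(\alpha)y. \tag{1.1}$$

These give the full functional and the variable projection functional. Golub and Pereyra [6] related their minimizers and computed the derivative of $R$. In their exponential fit, Marquardt's method used 26 Jacobians on $F$ and 4 on $R$. In their Gaussian fit it used 9 and 8. They left open the problem of deciding a priori when elimination gives faster convergence.

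Ruhe and Wedin [11] found essentially the same asymptotic rates for the two Gauss–Newton iterations. This suggests looking for the difference in the earlier phase, in which steps have to be shortened. Sjöberg and Viberg [12] showed that elimination improves conditioning, and Hong, Zach and Fitzgibbon [7] examined the role of damping. Recent work treats basins of convexity [9], gradient descent under strong convexity [2], and the classification of critical points [4, 5].

To prove that one procedure is faster, however, one needs a lower bound for the other. Lower bounds for Gauss–Newton methods on general nonlinear systems are studied in [15]. We know of no earlier matching upper and lower bounds that compare $F$ with $R$.

We obtain such bounds when the singular values of the Jacobian may spread over many scales, and the linear parameters control the largest $n$ of them. Elimination then deletes exactly those $n$ scales, from the second derivative of the residual as well as from the first. On a short sampling window, each linear parameter generically multiplies the iteration count for $F$ by $\varepsilon^{-1/2}$, and has no effect on the order of the count for $R$.

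Several ideas come from elsewhere. Graded singular values and narrow curved valleys are central to the theory of sloppy models [13, 14]. It is known that residual tests can force short steps on ill-conditioned problems [1, 3]. Jarre [8] bounded the number of straight segments in a descent path through a particular curved valley.

Throughout, $k\ge1$, $N=n+k\le m$, and $D$ is the Fréchet derivative. Norms are Euclidean unless marked otherwise. The letter $G$ stands for either $F$ or $R$, and $x\in\mathbb R^d$ for its argument, so that $d=N$ or $d=k$. The data are

$$y=\Phi(\alpha^*)a^*+e .$$

We write $x^*$ for $(a^*,\alpha^*)$ or $\alpha^*$, and $G_0$ for the residual function obtained when $e=0$.

Section 2 states the results, and Section 3 puts both residuals in a common normal form. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats short windows and exponentials, and records what remains open.

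## 2. A class of separable problems whose singular values are graded.

Our basic hypothesis is the following.

**H-1.** There are an orthogonal matrix $Q$, weights $w_1\ge\dots\ge w_N>0$ and a number $K\ge1$ such that, with

$$W=\operatorname{diag}(w_1,\dots,w_N,w_N,\dots,w_N),\qquad \Psi=W^{-1}Q\Phi ,$$

(i) $\Psi$ is $C^3$, it and its first three derivatives are bounded by $K$ for $\|\alpha-\alpha^*\|\le1/K$, and $\|a^*\|\le K$;

(ii) the leading $n\times n$ and $N\times N$ blocks of the $m\times N$ matrix $[\Psi(\alpha^*),\ D\Psi(\alpha^*)a^*]$ have inverses of norm at most $K$.

The ratios of the weights are unrestricted. We shall see that $w_i$ has the order of the $i$-th singular value of $DF(x^*)$. Thus H-1 can be tested by taking $Q$ and the weights from the singular value decomposition.

We attach a curvature scale to each residual. Put $L_R=w_{n+1}$. Let $L_F\in[w_{n+1},w_1]$ be such that the first three derivatives of $\Phi$ are bounded by $KL_F$ on the same ball. The choice $L_F=w_1$ is always permitted. We say that $G$ is *curved* if

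$$\|D^2G_0(x^*)[v,v]\|\ge L_G/K \tag{2.1}$$

for a unit right singular vector $v$ belonging to the smallest singular value of $DG_0(x^*)$.

The iterations have the form

$$x^{l+1}=x^l+p_l,\qquad p_l=-t_l\,(DG^TDG+\nu_l^2I)^+DG^TG , \tag{2.2}$$

with $G$ and its exact Jacobian evaluated at $x^l$. A *Gauss–Newton sequence* has $\nu_l=0$ and $0<t_l\le1$. A *Marquardt sequence* has $t_l=1$ and $\nu_l\ge0$. These are the algorithms A2 and A3 of [6], with the rule for $t_l$ or $\nu_l$ left free.

Fix $M\ge2$, and call a sequence *restrained* if $\|G(x^l)\|\le M\|G(x^0)\|$ for all $l$. Every descent sequence is restrained. In Theorem 2.1 and its proof, constants depend only on $K$, $m$ and $M$, never on the weights. This includes the constants in $O(\cdot)$ and $\asymp$.

**Theorem 2.1.** *Assume* H-1, *and let $G$ be $F$ or $R$. There are positive constants $\delta_0,c,C_0,C$ with the following properties.*

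(a) *Let $\Lambda\ge C_0L_G$, $0<\tau\le\frac12$ and $\|e\|\le c\tau w_N$. Suppose that $\|x^0-x^*\|\le\delta_0$ and $\|G(x^0)\|\le\delta_0L_G$. Form the Marquardt sequence in which $\nu_l$ is the smallest value giving*

$$\|p_l\|^2\le\|G(x^l)\|/\Lambda . \tag{2.3}$$

*It reaches $\|x^l-x^*\|\le\tau$ within $C\big((\Lambda/w_N)^{1/2}+\log(1/\tau)\big)$ steps. Up to that point no residual norm exceeds twice an earlier one.*

(b) *Let $G$ be curved, $0<\delta\le\delta_0$ and $\|e\|\le\delta^2w_N$. There is a point $x^0$ with $\delta/2\le\|x^0-x^*\|\le2\delta$ and $\|G(x^0)\|\le C\delta w_N$ from which every restrained Gauss–Newton or Marquardt sequence satisfies*

$$\|x^l-x^*\|\ge\delta/4\qquad\text{for }1\le l\le c\,(\delta L_G/w_N)^{1/2}.$$

*If $G=F$ and $a^0$ is replaced by $\Phi^+(\alpha^0)y$, the same holds for those $l$ that also satisfy $l\le c\delta(w_n/w_N)^2$.*

The proof is completed at the end of Section 5.

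To combine the two parts, fix a sufficiently small $\delta$ and assume $\|e\|\le\delta^2w_N$. Consider the starts with $\|x^0-x^*\|\le2\delta$ and $\|G(x^0)\|\le\delta_0L_G$. For each, take the least number of steps in which a restrained Marquardt sequence comes within $\delta/8$ of $x^*$. Let $S_G$ be the largest of these numbers. If both residuals are curved, then

$$S_F\asymp\Big(\frac{L_F}{w_N}\Big)^{1/2},\qquad S_R\asymp\Big(\frac{w_{n+1}}{w_N}\Big)^{1/2},\qquad \frac{S_F}{S_R}\asymp\Big(\frac{L_F}{w_{n+1}}\Big)^{1/2}, \tag{2.4}$$

with constants that also depend on $\delta$. This is the a priori criterion: in this class, elimination gives a large worst-case gain exactly when $L_F\gg w_{n+1}$.

Graded problems arise naturally on short windows. Let the $\varphi_j$ be $C^\infty$ near $(\alpha^*,0)$, and sample at $t_i=\varepsilon\bar t_i$, where $\bar t_1,\dots,\bar t_m$ are fixed and distinct. Assume that $\|e\|=O(\varepsilon^N)$. This allows samples of any smooth function whose derivatives of order less than $N$ agree with those of the model at $t=0$. In statements about short windows, constants may depend on everything except $\varepsilon$. Define

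$$\psi_i(\alpha)=\big(\partial_t^i\varphi_1(\alpha;0),\dots,\partial_t^i\varphi_n(\alpha;0)\big),\qquad c_i(a,\alpha)=\psi_i(\alpha)a .$$

We require two Wronskians to be nonzero.

**H-2.** The rows $\psi_0,\dots,\psi_{n-1}$ are independent at $\alpha^*$, and $Dc_0,\dots,Dc_{N-1}$ are independent at $(a^*,\alpha^*)$.

Let $q$ be the least index for which $\psi_q$ is not constant near $\alpha^*$. Let $v_0=(b_0,h_0)$ be a unit vector annihilated by $Dc_0,\dots,Dc_{N-2}$ at $(a^*,\alpha^*)$. By H-2, $q\le n$ and $h_0\ne0$. Let $\chi(\alpha)$ be the value of $c_n(a,\alpha)$ when $a$ solves $c_i(a,\alpha)=c_i(a^*,\alpha^*)$ for $i<n$.

**H-3.** $D^2c_q(a^*,\alpha^*)[v_0,v_0]\ne0$ and, if $k\ge2$, $D^2\chi(\alpha^*)[h_0,h_0]\ne0$.

A property is *generic* if, for each $a^*\ne0$, it holds outside a null set of values of $\psi_i,D\psi_i,D^2\psi_i$ at $\alpha^*$, $i<N$.

**Theorem 2.2.** *Under* H-2 *and* H-3, *as $\varepsilon\to0$,*

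$$S_F\asymp\varepsilon^{-(n+k-1-q)/2},\qquad S_R\asymp\varepsilon^{-(k-1)/2}.$$

*If $n\le3k+q+1$, the lower bound for $S_F$ holds at a start with $a^0=\Phi^+(\alpha^0)y$. Generically,* H-2 *and* H-3 *hold with $q=0$.*

**Corollary 2.3.** *Let $\varphi_j=e^{\alpha_jt}$, with $n=k\ge2$ and distinct $\alpha_j^*$. For almost every $a^*$, as $\varepsilon\to0$,*

$$S_F\asymp\varepsilon^{-(n-1)},\qquad S_R\asymp\varepsilon^{-(n-1)/2}.$$

Our last result is not tied to the directions (2.2). Call a step from $x$ to $x+p$ *controlled at level $\rho$* if $\|F(x)\|\le\rho$, $\|F(x+p)\|\le\rho$, and

$$\min\big\{\|F(x)+DF(x)p\|,\ \|F(x+p/2)\|\big\}\le\rho .$$

This covers accepted Marquardt and dogleg steps with any scaling. It also covers line searches, in any direction, whose segment stays in the level set.

**Theorem 2.4.** *For a generic model there is a ball about $(a^*,\alpha^*)$ with the following property for small $\varepsilon$. If $r$ is an integer with $N/2\le r\le N-1$, a step inside the ball that is controlled at level $O(\varepsilon^r)$ changes $\alpha$ by $O(\varepsilon^{(2r+1-N)/3})$.*

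*Consequently, for sequences in the ball whose steps are controlled at level $M\|F(x^0)\|$, halving $\|\alpha-\alpha^*\|$ takes*

(a) *at least $c\,\varepsilon^{-(N-1)/3}$ steps from some start;*

(b) *if $n\ge k$, at least $c\|\alpha^0-\alpha^*\|\,\varepsilon^{-(n-k+1)/3}$ steps from every $\alpha^0$ near $\alpha^*$, with $a^0=\Phi^+(\alpha^0)y$.*

Variable projection with rule (2.3) reaches any fixed accuracy from every nearby $\alpha^0$ in $O(\varepsilon^{-(k-1)/2})$ steps. It therefore beats all these methods by a power of $1/\varepsilon$ in the worst case if $2n\ge k$. It does so from every fixed $\alpha^0\ne\alpha^*$ in (b) if $2n>5(k-1)$.

## 3. A normal form for the two residual vectors.

The derivative formula of [6] contains $\Phi^+$, which may be very large. Under H-1 the derivatives of the projector are nevertheless bounded.

We may take $Q=I$. Partition $W$, $\Psi$ and $\eta=\Psi(\alpha^*)a^*$ after row $n$, using subscripts 1 and 2, and put

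$$g(\alpha)=\eta_2-\Psi_2(\alpha)\Psi_1(\alpha)^{-1}\eta_1 .$$

**Lemma 3.1.** *On a ball of constant radius about $\alpha^*$,*

$$R_0(\alpha)=H(\alpha)W_2\,g(\alpha), \tag{3.1}$$

*where $H$ has full column rank and $\|H^+\|=O(1)$. The functions $H$, $g$ and $P_\Phi^\perp$, and their first three derivatives, are $O(1)$. We have $g(\alpha^*)=0$, and the first $k$ rows of $Dg(\alpha^*)$ have an inverse of norm at most $K$. Moreover,*

$$\|\Phi^+\|=O(1/w_n),\qquad \|\Phi^+y-a^*\|=O\big(\|\alpha-\alpha^*\|+\|e\|/w_n\big). \tag{3.2}$$

*Proof.* On a small ball $\Psi_1^{-1}$ is bounded, which gives the bound for $\Phi^+$. The range of $\Phi$ is the graph of

$$X=W_2\Psi_2\Psi_1^{-1}W_1^{-1}.$$

No weight in $W_2$ exceeds a weight in $W_1$, so $X$ and its first three derivatives are $O(1)$. The orthogonal complement of the graph is spanned by the columns of $Y=\begin{bmatrix}-X^T\\ I\end{bmatrix}$, and $Y^TY\succeq I$. With $H=Y(Y^TY)^{-1}$ we get

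$$P_\Phi^\perp=HY^T,\qquad H^+=Y^T,\qquad Y^TW\eta=W_2g .$$

This proves (3.1) and the bounds on the derivatives. Clearly $g(\alpha^*)=0$.

Up to sign, the first $k$ rows of $Dg(\alpha^*)$ form the Schur complement of $\Psi_1$ in the $N\times N$ block of H-1(ii). Their inverse is therefore, up to sign, a block of its inverse.

Finally, put $\tilde a=\Psi_1^{-1}\eta_1$. Then $y-\Phi\tilde a=(0,W_2g)+e$, so

$$\Phi^+y=\tilde a+\Phi^+\big((0,W_2g)+e\big).$$

Both $\tilde a-a^*$ and $g$ are $O(\|\alpha-\alpha^*\|)$, and (3.2) follows. ∎

In particular, the second and third derivatives of $G_0$ are $O(L_G)$ for both residuals.

**Theorem 3.2.** *Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ contain the singular values of $DG_0(x^*)$ in decreasing order, and let $V$ be any orthogonal matrix of corresponding right singular vectors. Then $\sigma_i\asymp w_i$ for $G=F$, and $\sigma_i\asymp w_{n+i}$ for $G=R$. On a ball of constant radius about $x^*$,*

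$$G(x)=U(x)\,\Sigma\,z(x)+\xi(x), \tag{3.3}$$

*where $U$ has orthonormal columns, $z(x^*)=0$ and $Dz(x^*)=V^T$. The first two derivatives of $U$ and $z$ are $O(1)$. Also $\|\xi\|\le\|e\|$, and the first two derivatives of $\xi$ are $O(\|e\|)$.*

*Proof.* Take $\xi=e$ for $F$ and $\xi=P_\Phi^\perp e$ for $R$. In both cases $G_0=HW'f$. For $F$ we take $H=I$, $W'=W$ and $f=\eta-\Psi a$. For $R$ we use (3.1).

Write

$$f(x)=A(x)(x-x^*),\qquad A(x)=\int_0^1Df\big(x^*+s(x-x^*)\big)\,ds .$$

Let $f^1$ and $A_1$ be the first $d$ rows of $f$ and $A$, and let $A_2$ be the remaining rows of $A$. Let $\Omega$ be the leading $d\times d$ block of $W'$. On a small ball $A_1^{-1}$ is bounded, and

$$G_0=\Theta\,\Omega f^1,\qquad \Theta=H\begin{bmatrix}I\\ w_NA_2A_1^{-1}\Omega^{-1}\end{bmatrix}.$$

The matrix $\Theta$ has full column rank. It is $O(1)$, as are its first two derivatives and $\Theta^+$.

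Factor $\Theta=U_1T$, where $U_1$ has orthonormal columns and $T$ is upper triangular with positive diagonal. These factors, their first two derivatives and $T^{-1}$ are again $O(1)$. Passing from $T$ to $\Omega^{-1}T\Omega$ multiplies each nonzero entry by a ratio of weights that is at most one. The same is true for $T^{-1}$. Hence

$$G_0=U_1\Omega\tilde f,\qquad \tilde f=\Omega^{-1}T\Omega f^1,$$

where $\tilde f$ has two bounded derivatives and $J=D\tilde f(x^*)$ has a bounded inverse.

Since $DG_0(x^*)=U_1(x^*)\Omega J$, we can write $\Omega J=U_2\Sigma V^T$ with $U_2$ orthogonal. This gives the orders of the $\sigma_i$. Now take $U=U_1U_2$ and $z=V^TJ^{-1}\tilde f$. ∎

From now on $\sigma=\sigma_d\asymp w_N$ and $Z=Dz$. We shrink the ball so that $\|Z-V^T\|\le\frac14$. Then $Z$ and $Z^{-1}$ have norm at most 2, and $z$ changes distances by a factor of at most 2. Differentiating (3.3) gives

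$$DG=U\Sigma Z+E,\qquad \|E\|=O(\|G\|+\|e\|). \tag{3.4}$$

## 4. Algorithmia I. A damping rule of optimal order.

Put $\rho_l=\|G(x^l)\|$ and $\Delta_l=(\rho_l/\Lambda)^{1/2}$. The step selected by (2.3) minimizes $\|G+DG\,p\|$ over $\|p\|\le\Delta_l$. This is the trust region form of Marquardt's method [10]. Radii proportional to a power of the residual appear in [16].

Every step is accepted. The linearization error of a step may exceed its gain, but the next step can undo that error using only a small part of its radius. We therefore measure progress at the points predicted by the linearization.

**Lemma 4.1.** *Statement* (a) *of Theorem 2.1 holds.*

*Proof.* Choose $C_0\ge1$ so that $\|D^2G\|\le\Lambda/16$, and $c$ so that $\|e\|\le\sigma\tau/64$. Let $\beta$ be a sufficiently small constant and take $\delta_0\le\beta^2$. Then $\|x^0-x^*\|\le\beta$ and $\Delta_0\le\beta$. The $O$-constants below do not depend on $\beta$.

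We stop at the first $l$ with $\rho_l\le\sigma\tau/4$. By (3.3), $\|x^l-x^*\|\le\tau$ there.

Divide the run into stages. A stage begins at an iterate with residual norm $\rho$ and radius $\Delta$, and ends with the first step that gives a residual norm of at most $\rho/2$. Note that $\|e\|\le\rho/16$. For the given stage, let $\Pi$ be the projector onto the coordinates with $\sigma_i\ge\rho/(640\beta)$, and put

$$r=\sum_{\sigma_i\ge\rho/(640\beta)}\frac{2\rho}{\sigma_i},\qquad \theta=\frac{\Delta}{8(r+\Delta)} .$$

From one stage to the next, $\rho$ decreases by a factor of at least 2. Summing geometric series over the stages, separately for each $i$, gives

$$\sum\Delta\le4\beta,\qquad \sum r=O(\beta),\qquad \sum r/\Delta=O\big((\Lambda/\sigma)^{1/2}\big). \tag{4.1}$$

Write $z_l=z(x^l)$ and $Z_l=Z(x^l)$, and define the convex function

$$f_l(u)=\|U(x^l)\Sigma u+\xi(x^l)\| .$$

At the first iterate of a stage put $\zeta_l=z_l$. Within the stage put $\zeta_{l+1}=z_l+Z_lp_l$. Let $\lambda_l=f_l(\zeta_l)$. We prove by induction that

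$$\|x^l-x^*\|\le18\beta,\qquad \lambda_l\le\rho,\qquad |\lambda_l-\rho_l|\le\rho/8 . \tag{4.2}$$

The last two relations are immediate at the beginning of a stage.

*Progress in one step.* Suppose that (4.2) holds up to index $l$ and that $\rho_l>\rho/2$. Then $\Delta/2\le\Delta_l\le2\Delta$ and $\lambda_l\ge3\rho/8$. Taylor's formula gives $\|\zeta_l-z_l\|=O(\Delta^2)$, so $\|\zeta_l\|\le40\beta$. Also $\|\Sigma\zeta_l\|\le2\rho$. Hence

$$\|\Pi\zeta_l\|\le r,\qquad f_l\big((I-\Pi)\zeta_l\big)\le\rho/16+\|e\|\le\rho/8 .$$

The step $p=Z_l^{-1}(\zeta_l-\theta\Pi\zeta_l-z_l)$ has norm at most $\Delta/4+O(\Delta^2)\le\Delta_l$. Let $\bar\rho_l=\|G(x^l)+DG(x^l)p_l\|$. By the optimality of $p_l$, by (3.4) and by convexity,

$$\bar\rho_l\le(1-\theta)\lambda_l+\theta\rho/8+O(\Delta\rho)\le\lambda_l-\theta\rho/4+O(\Delta\rho).$$

Again by (3.4), $f_l(\zeta_{l+1})=\bar\rho_l+O(\Delta\rho)$. In particular $\|\Sigma\zeta_{l+1}\|=O(\rho)$. The bounds on $DU$ and $D\xi$ now give $\lambda_{l+1}=\bar\rho_l+O(\Delta\rho)$. Since $\Delta/\theta=O(\beta)$, we obtain

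$$\lambda_{l+1}\le\lambda_l-\theta\rho/8 . \tag{4.3}$$

Taylor's formula also gives

$$|\rho_{l+1}-\bar\rho_l|\le\Lambda\Delta_l^2/32\le\rho/16 . \tag{4.4}$$

Thus the last two relations in (4.2) persist.

By (4.3), a stage has at most $8/\theta=64(1+r/\Delta)$ steps, of total length at most $128(r+\Delta)$. By (4.1), the whole path up to $x^{l+1}$ has length $O(\beta)$.

*The iterates stay near $x^*$.* Put

$$p'=-Z_l^{-1}z_l=x^*-x^l+O(\|x^l-x^*\|^2).$$

By (3.4), $\|G+DG\,p'\|\le\|e\|+O(\beta\rho)\le\rho/4$. If $\rho_{l+1}>\rho/2$, then $\bar\rho_l>\rho/4$ by (4.4). Convexity and the equation $DG^T(G+DG\,p_l)=-\nu_l^2p_l$ then give

$$0>\|G+DG\,p'\|^2-\bar\rho_l^{\,2}\ge-2\nu_l^2\langle p_l,p'-p_l\rangle .$$

Hence $\langle p_l,p'\rangle>\|p_l\|^2$, and it follows that

$$\|x^{l+1}-x^*\|^2\le\big(1+O(\|p_l\|)\big)\|x^l-x^*\|^2 .$$

In each stage at most one step has $\rho_{l+1}\le\rho/2$, and it adds at most $2\Delta$ to the distance. Therefore

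$$\|x^{l+1}-x^*\|\le(\beta+8\beta)\exp(O(\beta))\le18\beta .$$

This completes the induction.

*Conclusion.* Since $\rho_0\le\Lambda$, there are $O\big((\Lambda/\sigma)^{1/2}+\log(1/\tau)\big)$ stages. With (4.1), this bounds the number of steps.

If $j\le l$ belong to the same stage, then (4.2) and (4.3) give $\rho_l\le\rho_j+\rho/4\le2\rho_j$. If $j$ belongs to an earlier stage, then $\rho_l\le2\rho\le2\rho_j$. ∎

## 5. Algorithmia II. Lower bounds for arbitrary step control.

A long step along $v$ leaves the valley, because of (2.1). This alone does not give a lower bound. The valley may be much wider than the steps in several other directions, along which the curvature could cancel. We must show that no choice of parameters in (2.2) can steer a long step into those directions.

Assume the hypotheses of Theorem 2.1(b), and let $v$ be the last column of $V$. In (3.3), replace $z$ by $z+\Sigma^{-1}U^T\xi$ and $\xi$ by $(I-UU^T)\xi$. This changes $z$ and its first two derivatives by $O(\delta^2)$. It preserves (3.4), and gives

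$$\|G\|^2=\|\Sigma z\|^2+\|\xi\|^2,\qquad DG^TG=Z^T\Sigma^2z+O(\delta^4\sigma^2). \tag{5.1}$$

Where $\|z\|=O(\delta)$, we have $Z=V^T+O(\delta)$ and $z=V^T(x-x^*)+O(\delta^2)$.

In this section, subscripts on $z$ denote components, and $\mathbf e_d$ is the last coordinate vector. To a step with parameters $t,\nu$ we associate

$$\mu=\operatorname{diag}(\mu_i),\qquad \mu_i=\frac{t\sigma_i^2}{\sigma_i^2+\nu^2},\qquad 1\ge\mu_1\ge\dots\ge\mu_d>0 .$$

**Lemma 5.1.** *Suppose that $\|z\|\le2\delta$, $z_d\ge\delta/2$ and $\|G\|\le2M\delta\sigma$ at $x$. Let $p$ be a step* (2.2), *and put $z^+=z(x+p)$. Then*

$$p=-V\mu z+O(\delta\|\mu z\|),\qquad \|z^+-z+\mu z\|_1\le\kappa\|\mu z\|_1 , \tag{5.2}$$

*where $\kappa=C_1\delta$ and $C_1\ge1$ is a constant.*

*Proof.* Here $\|E\|=O(\delta\sigma)$, so $DG$ has full column rank. First take $t=1$ and put $u=Zp$. Multiplying the normal equations by $Z^{-T}$, and using (3.4) and (5.1), gives

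$$(\Sigma^2+\nu^2I)u=-\Sigma^2z-\Sigma U^TEp-Z^{-T}E^TDG\,p-\nu^2\big((ZZ^T)^{-1}-I\big)u+O(\delta^4\sigma^2).$$

We have $\|(\Sigma^2+\nu^2I)^{-1}\Sigma\|\le1/\sigma$ and $\|DG\,p\|\le\|G\|$. It follows that

$$u=-\mu z+O(\delta\|u\|)+O(\delta^2\mu_d).$$

Since $\delta\mu_d\le2\|\mu z\|$, we get $u=-\mu z+O(\delta\|\mu z\|)$. Multiplication by $t$ gives the same estimate for $t\le1$.

Now (5.2) follows from $p=Z^{-1}u$, $z^+=z+u+O(\|u\|^2)$ and $\|u\|=O(\delta)$. ∎

**Lemma 5.2.** *Let $9(KM\delta\sigma/L_G)^{1/2}\le s\le\delta$ and $\|z(x^0)-\delta\mathbf e_d\|_1\le\delta s$. A Gauss–Newton or Marquardt sequence with $\|G(x^l)\|\le2M\delta\sigma$ for all $l$ satisfies*

$$\|x^l-x^*\|\ge\delta/4\qquad\text{for }l\le\delta/(12s).$$

*Proof.* Let $\mu^*$ belong to the step of the same type for which $\mu_d^*=s/\delta$. Put $Y_i=|z_1|+\dots+|z_i|$. For $l\le\delta/(12s)$ we prove by induction that, at $x^l$,

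$$|z_d-\delta|\le\delta s+3ls,\qquad \mu_i^*Y_i\le4\kappa s\quad(i<d). \tag{5.3}$$

This is true for $l=0$. For small $\delta$ it implies

$$\delta/2\le z_d\le3\delta/2,\qquad \|z\|\le2\delta,\qquad \|\mu^*z\|_1\le2s .$$

Thus it gives the conclusion of the lemma, and it allows us to apply Lemma 5.1.

For the next step put $\omega_i=\mu_i/\mu_i^*$. In a Gauss–Newton sequence all the $\omega_i$ are equal. In a Marquardt sequence, $\omega_i=(\sigma_i^2+\nu_*^2)/(\sigma_i^2+\nu^2)$. Hence one of two cases occurs.

*Case 1: $\omega_d>1$, and $\omega_i\le\omega_d$ for all $i$.* Then $\mu_dz_d\ge\omega_ds/2$, whereas $\mu_i|z_i|\le4\kappa\omega_ds$ for $i<d$. By (5.2),

$$p=-\mu_dz_d\,(v+O(\delta)).$$

Along the step, $D^2G=D^2G_0(x^*)+O(\delta L_G)$. Thus (2.1) gives

$$\|G(x+p)-G(x)-DG\,p\|\ge\frac{L_G}{4K}(\mu_dz_d)^2\ge\frac{L_Gs^2}{16K}>4M\delta\sigma .$$

But $\|G+DG\,p\|\le\|G\|$ for every step (2.2), so the left side is at most $4M\delta\sigma$. This case is impossible.

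*Case 2: $1\ge\omega_1\ge\dots\ge\omega_d$.* Then $\|\mu z\|_1\le2s$, so $\|z^+-z\|_1\le3s$. This preserves the first part of (5.3). For $i<d$, (5.2) gives

$$Y_i^+\le Y_i-(1-\kappa)\sum_{j\le i}\mu_j|z_j|+\kappa\sum_{j>i}\mu_j|z_j| .$$

In the first sum $\mu_j\ge\mu_i$, and in the second $\mu_j\le\omega_i\mu_j^*$. Therefore

$$\mu_i^*Y_i^+\le(1-\mu_i/2)\,\mu_i^*Y_i+2\kappa\mu_is\le4\kappa s .$$

This completes the induction. ∎

**Proof of Theorem 2.1.** Part (a) is Lemma 4.1.

For (b), the contraction principle gives a point $x^0=x^*+\delta v+O(\delta^2)$ with $z(x^0)=\delta\mathbf e_d$. By (5.1), $\|G(x^0)\|\le2\delta\sigma$. Apply Lemma 5.2 with $s=9(KM\delta\sigma/L_G)^{1/2}$. If $s>\delta$, the asserted range of $l$ is empty.

Now let $G=F$. Replacing $a^0$ by $\Phi^+(\alpha^0)y$ does not increase the residual. By (3.2) and (5.1), it moves $a^0$ by

$$\|(\Phi^T\Phi)^{-1}\Phi^TF(x^0)\|\le\|\Phi^+\|^2\,\|DF(x^0)^TF(x^0)\|=O(\delta\sigma^2/w_n^2).$$

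Lemma 5.2 applies to the new start once $s$ is increased, if necessary, to a constant multiple of $\sigma^2/w_n^2$. This gives the last assertion. ∎

## 6. Short windows and exponential fitting.

**Proof of Theorem 2.2.** Let the rows of $Q$, numbered $0,\dots,m-1$, contain the values of the orthonormal polynomials on $\bar t_1,\dots,\bar t_m$. Row $i$ annihilates polynomials of degree less than $i$. By Taylor's formula, row $i$ of $Q\Phi$ is

$$\varepsilon^i\big(\gamma_i\psi_i(\alpha)+O(\varepsilon)\big),\qquad \gamma_i\ne0, \tag{6.1}$$

uniformly with three derivatives in $\alpha$. Hence H-2 implies H-1, with $w_i=\varepsilon^{i-1}$ and $K$ independent of $\varepsilon$. We have $L_R=\varepsilon^n$. The Taylor coefficients of order less than $q$ do not depend on $\alpha$, so we may take $L_F=\varepsilon^q$.

The last singular vector $v$ of $DF(x^*)$ satisfies $\|DF\,v\|=O(\varepsilon^{N-1})$. By (6.1), $Dc_i\,v=O(\varepsilon)$ for $i\le N-2$, so $v=\pm v_0+O(\varepsilon)$. Component $q$ of $Q\,D^2F[v,v]$ is then

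$$-\varepsilon^q\big(\gamma_qD^2c_q[v_0,v_0]+O(\varepsilon)\big).$$

By H-3, $F$ is curved, after $K$ is increased if necessary.

Suppose that $k\ge2$, and let $h$ be the last singular vector of $DR_0(\alpha^*)$. By (3.1), $\|W_2Dg\,h\|=O(\varepsilon^{N-1})$. The first $k-1$ components of $Dg\,h$ are therefore $O(\varepsilon)$. At $\varepsilon=0$ these $k-1$ rows of $Dg$ are independent and annihilate $h_0$. Hence $h=\pm h_0/\|h_0\|+O(\varepsilon)$.

Differentiating (3.1) twice at $\alpha^*$ gives

$$D^2R_0[h,h]=HW_2D^2g[h,h]+O(\varepsilon^{N-1}).$$

The first component of $g$ is $\gamma_n(\chi(\alpha^*)-\chi(\alpha))+O(\varepsilon)$, with two derivatives. Since $N-1>n$, H-3 shows that $R$ is curved.

The orders of $S_F$ and $S_R$ now follow from Theorem 2.1. For $k=1$ the lower bound for $S_R$ is just $S_R\ge1$. The statement about $a^0$ follows because $(w_n/w_N)^2=\varepsilon^{-2k}$, and $2k\ge(N-1-q)/2$ exactly when $n\le3k+q+1$.

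It remains to prove genericity. For $a^*\ne0$, the two determinants in H-2 are nonzero polynomials in the entries of $\psi_i$ and $D\psi_i$. Generically $D\psi_0\ne0$ as well, so $q=0$. Fixing these entries determines $v_0$ up to sign, and also the coefficients in $\psi_n=\sum_{i<n}\beta_i\psi_i$ at $\alpha^*$. Implicit differentiation gives

$$D^2\chi[h_0,h_0]=D^2c_n[v_0,v_0]-\sum_{i<n}\beta_iD^2c_i[v_0,v_0],$$

where

$$D^2c_i[v_0,v_0]=2D\psi_i[h_0]b_0+D^2\psi_i[h_0,h_0]a^* .$$

Both quantities in H-3 are thus nonconstant affine functions of the $D^2\psi_i$. They vanish only on a null set. ∎

**Proof of Corollary 2.3.** Here $c_i=\sum_ja_j\alpha_j^i$ and $q=1$. If all $a_j^*\ne0$, H-2 follows from the nonsingularity of the ordinary and confluent Vandermonde matrices.

Put $\pi(u)=\prod_j(u-\alpha_j^*)$, and write $\pi_j'$ and $\pi_j''$ for its derivatives at $\alpha_j^*$. If $(b,h)$ is a multiple of $v_0$, the functional

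$$f\mapsto\sum_j\big(b_jf(\alpha_j^*)+a_j^*h_jf'(\alpha_j^*)\big)$$

annihilates polynomials of degree at most $2n-2$. So does the sum of the residues of $f/\pi^2$. Up to a common factor, therefore,

$$b_j=-\frac{\pi_j''}{(\pi_j')^3},\qquad h_j=\frac1{a_j^*(\pi_j')^2},\qquad D^2c_1[(b,h),(b,h)]=-2\sum_j\frac{\pi_j''}{a_j^*(\pi_j')^5}. \tag{6.2}$$

Reducing $u^n$ modulo $\prod_j(u-\alpha_j)$ shows that

$$\chi(\alpha)=\chi(\alpha^*)-\sum_ia_i^*\prod_j(\alpha_i^*-\alpha_j).$$

Differentiating twice, we find

$$D^2\chi[h,h]=-2\sum_jh_j\sum_{i\ne j}\frac1{\pi_i'(\alpha_i^*-\alpha_j^*)}=-\sum_j\frac{\pi_j''}{a_j^*(\pi_j')^4}. \tag{6.3}$$

The last equality holds because the residues of $1/\big(\pi(u)(u-\alpha_j^*)\big)$ sum to zero.

Since $\pi''\ne0$ at the largest root of $\pi$, the final expressions in (6.2) and (6.3) are nonzero linear forms in the numbers $1/a_j^*$. Hence H-3 holds for almost every $a^*$, and Theorem 2.2 applies. ∎

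**Proof of Theorem 2.4.** For $1\le j\le N-1$ and a unit vector $h\in\mathbb R^k$, consider these $N$ linear forms in $(b,s)\in\mathbb R^n\times\mathbb R$, with coefficients evaluated at $\alpha^*$:

$$\psi_ib+s\,D\psi_i[h]a^*\quad(0\le i<j),\qquad 2D\psi_i[h]b+s\,D^2\psi_i[h,h]a^*\quad(0\le i<N-j). \tag{6.4}$$

We first show that generically, for all $j$ and $h$, they vanish together only at $(b,s)=0$. Fix $h$ and $(b,s)\ne0$, and regard (6.4) as linear functions of the entries of $\psi_i,D\psi_i,D^2\psi_i$. Each is nonzero, and different indices $i$ involve different entries.

Two forms with the same $i$ are independent. If $s\ne0$, only the second involves $D^2\psi_i$. If $s=0$, one involves only $\psi_i$ and the other only $D\psi_i$. The $N$ forms therefore vanish on a subspace of codimension $N$. As $h$ and $(b,s)$ range over their unit spheres, these subspaces form a smooth family with $N-1$ parameters. Their union is a null set.

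For a generic model, compactness now bounds the norm of (6.4) below by $c\|(b,s)\|$, uniformly in $h$.

Consider a step $p=(b,sh)$, with $s>0$, inside a ball of small radius $\beta$ and controlled at level $O(\varepsilon^r)$. The mean of $DF[p]$ along the step is $F(x+p)-F(x)=O(\varepsilon^r)$. A weighted mean of $D^2F[p,p]$ is also $O(\varepsilon^r)$. This follows from Taylor's formula if the linearized residual is bounded, and from the second difference if the midpoint residual is bounded. Moreover,

$$D^2F[p,p]=-s\big(2D\Phi[h]b+s\,D^2\Phi[h,h]a\big).$$

We take components of these two means using (6.1). Apart from errors $O((\beta+\varepsilon)\|p\|)$, the first group in (6.4) is $O(\varepsilon^{r-j+1})$, and the second is $O(\varepsilon^{r-N+j+1}/s)$. For small $\beta$ and $\varepsilon$ the errors can be absorbed, so

$$s\le\|p\|=O\big(\varepsilon^{r-j+1}+\varepsilon^{r-N+j+1}/s\big).$$

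It follows that

$$s=O\big(\varepsilon^{r-j+1}+\varepsilon^{(r-N+j+1)/2}\big).$$

Put $T=2r+1-N$ and $j=r+1-\lceil T/3\rceil$. Since $1\le T\le r$, this $j$ lies between $1$ and $N-1$. Both exponents are then at least $T/3$, which proves the bound on a single step.

For (a), take $r=N-1$ and the start of Theorem 2.1(b), with a small fixed $\delta$. Since $a^0=\Phi^+(y-F(x^0))$, (3.2) gives $\|a^0-a^*\|=O(\|\alpha^0-\alpha^*\|+\varepsilon^k)$. Thus $\|\alpha^0-\alpha^*\|\ge c\delta$ for small $\varepsilon$, and the count follows.

For (b), (3.1) gives $\|F(x^0)\|=\|R(\alpha^0)\|=O(\varepsilon^n)$, so we may take $r=n$. ∎

These results settle the question of [6] only within the stated class. They are local, they require a small residual, and they do not determine the constants. The matching upper bounds use rule (2.3), which needs a bound for the second derivative and permits a bounded rise in the residual. The lower bounds do not cover iterations that let the residual grow freely, such as those based on natural monotonicity tests [1, 3], or iterations with curved steps. The exact order for arbitrary controlled steps also remains open.

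## REFERENCES

1. Ascher, U., and M. R. Osborne, "A note on solving nonlinear equations and the natural criterion function", J. Optim. Theory Appl. 55 (1987).
2. Chowdhary, A., E. Newman, and D. Verma, "Boost like a (Var)Pro: trust-region gradient boosting via variable projection", arXiv:2603.23658 (2026).
3. Deuflhard, P., *Newton Methods for Nonlinear Problems*, Springer, Berlin (2004).
4. Dus, M., "Grassmannian geometry and global convergence of variable projection for neural networks", arXiv:2601.22897 (2026).
5. Gan, M., G.-Y. Chen, Y. Yi, and L. Yang, "A saddle point remedy: power of variable elimination in non-convex optimization", arXiv:2511.01234 (2025).
6. Golub, G. H., and V. Pereyra, "The differentiation of pseudoinverses and nonlinear least squares problems whose variables separate", Report STAN-CS-72-261, Stanford University (1972); SIAM J. Numer. Anal. 10, pp. 413–432 (1973).
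7. Hong, J. H., C. Zach, and A. Fitzgibbon, "Revisiting the variable projection method for separable nonlinear least squares problems", Proc. CVPR (2017).
8. Jarre, F., "On Nesterov's smooth Chebyshev–Rosenbrock function", Optim. Methods Softw. 28 (2013).
9. Michelena, S., M. Ferreira Da Costa, and J. Picheral, "Local geometry of least squares for unmixing signals with parameter-dependent dictionaries", arXiv:2605.00585 (2026).
10. Moré, J. J., "The Levenberg–Marquardt algorithm: implementation and theory", Lecture Notes in Mathematics 630, pp. 105–116, Springer (1978).
11. Ruhe, A., and P.-Å. Wedin, "Algorithms for separable nonlinear least squares problems", SIAM Review 22, pp. 318–337 (1980).
12. Sjöberg, J., and M. Viberg, "Separable non-linear least-squares minimization: possible improvements for neural net fitting", Proc. IEEE Workshop on Neural Networks for Signal Processing (1997).
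13. Transtrum, M. K., B. B. Machta, and J. P. Sethna, "Geometry of nonlinear least squares with applications to sloppy models and optimization", Phys. Rev. E 83, 036701 (2011).
14. Waterfall, J. J., et al., "Sloppy-model universality class and the Vandermonde matrix", Phys. Rev. Lett. 97, 150601 (2006).
15. Yudin, N., and A. Gasnikov, "Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems", arXiv:2612.00355 (2026).
16. Zhang, J.-L., and Y. Wang, "A new trust region method for nonlinear equations", Math. Methods Oper. Res. 58 (2003).

**Key Words:** variable projection, separable least squares, Marquardt's method, iteration complexity, exponential fitting.
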